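# The Limits of Coupling for DPP Landmark Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Jegelka and Sra select Nyström landmarks from a Determinantal Point Process (DPP) with a Gibbs sampler, and prove by path coupling that it mixes fast under a condition on the kernel. We show that this argument cannot be extended to all kernels, whatever metric and coupling are used. We construct sparse, well-conditioned kernels on which the sampler for $c$ landmarks mixes in $O(c\log c)$ steps, while every Markovian coupling needs $e^{\Omega(c)}$ steps to meet. The bound persists for couplings that plan $sc$ steps ahead, for any prescribed constant $s$. It also holds for Gaussian kernels and for the down-up walk. For samplers that redraw a fraction $\beta$ of the landmarks at once, we find the exact threshold: path coupling works for every kernel if $\beta>1/2$, and all Markovian couplings can be exponentially slow if $\beta<1/2$.

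## 1 Introduction

The Nyström method approximates an $N\times N$ kernel matrix from $c$ of its columns, the landmarks. Li, Jegelka and Sra [14] showed that landmarks drawn from a DPP give good approximations, and they drew them with a Markov chain that swaps one landmark at a time. Their mixing bound uses path coupling [4] and requires a coefficient $\alpha$ of the kernel to be less than one. Their experiments show fast convergence even when $\alpha>1$.

Spectral and entropy methods have since proved rapid mixing without this condition [1, 9]. For the closely related down-up walk, $O(c\log c)$ steps always suffice [2, 5]. One might therefore expect a better coupling to remove the condition too. For other chains, couplings have been improved by changing the metric, by discarding atypical states, and by coupling a linear number of steps at once. The last device underlies the non-Markovian couplings for colorings of Hayes and Vigoda [8] and of Jain, Mizgerd and Vigoda [12]. We study how far these devices can go for DPPs.

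First, we show that the argument of [14] covers every kernel of condition number at most $2.9$ (Theorem 1).

Second, we prove a lower bound (Theorem 3). There are kernels of condition number below $176$ on which every Markovian coupling takes exponential time. For any $s$, a larger constant condition number also defeats all couplings that look $sc$ steps ahead. This is within a logarithmic factor of the largest possible range, since a lookahead of one mixing time, $O(c\log c)$, suffices.

Third, we consider redrawing many landmarks in each step. Coupling then covers all kernels once more than half of the landmarks are redrawn, and no fraction below one half is enough (Theorem 11).

Two earlier results are closest to ours. Kumar and Ramesh [13] constructed graphs on which every Markovian coupling of the Jerrum–Sinclair matching chain takes exponential time. We follow their plan of finding a range of distances at which two copies repel. Detherage [7] found matroids whose basis exchange walk has negative Ollivier–Ricci curvature, which rules out one-step contraction in the usual metric. She deduced that spectral independence does not imply such contraction, although contraction implies spectral independence [3, 15]. Our result covers every metric and any constant multiple of the down-up walk's relaxation time.

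Both earlier results concern single steps. Over many relaxation times a new mechanism is needed, because almost all of the original disagreements disappear. We show that they leave a wave of new disagreements, which travels outward through the similarity graph with oscillating sign. In a limit, its profile is proportional to the Taylor coefficients of $\exp(-t/(1-z))$. These coefficients are not absolutely summable for any $t>0$.

## 2 Background and Notation

Throughout, $K\in\mathbb R^{N\times N}$ is positive definite and $K_Z$ is its principal submatrix on $Z\subseteq[N]$. We write $Z+u$ and $Z-u$ for adding and removing a point, and $X\oplus Y$ for the symmetric difference. For $\phi\in\mathbb R^N$, let $\phi(Z)=\sum_{u\in Z}\phi(u)$.

**Determinantal Point Processes.** The $c$-DPP is the law $\pi(X)\propto\det K_X$ on sets of size $c$. Define
$$x_u(Z)=\frac{\det K_{Z\cup\{u\}}}{\det K_{Z\setminus\{u\}}},\qquad \ell_u(Z)=\log x_u(Z).$$
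The *influence* of $w\notin Z$ on $u\ne w$ is $\mathcal I_Z(w,u)=\ell_u(Z)-\ell_u(Z+w)$.

**Samplers.** Let $g(a)=1/(1+e^{-a})$. We use three chains with stationary law $\pi$, each described from a state $X$.

- The *swap chain* [14, Algorithm 1] holds with probability $1/2$. Otherwise it picks $v\in X$ and $u\notin X$ uniformly, and moves to $X-v+u$ with probability $g(\ell_u(X-v)-\ell_v(X))$.
- The *$m$-block sampler* keeps a uniform subset $U\subseteq X$ of size $c-m$. It then samples from $\pi(\cdot\mid U)$, the law $\pi$ conditioned to contain $U$.
- The *down-up walk* is the $1$-block sampler.

We write $\tau(\varepsilon)$ for the total variation mixing time from the worst start.

**Couplings.** A coupling of a chain $P$ with *lookahead* $T$ is a process $(X_n,Y_n)_{n\ge0}$ in which, given the past of both copies, $X_{n+1}\sim P^T(X_n,\cdot)$ and $Y_{n+1}\sim P^T(Y_n,\cdot)$. Within a stretch of $T$ steps, the two trajectories may be coupled arbitrarily. We call the case $T=1$ *Markovian*, and allow dependence on the whole past there too.

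A coupling is *$\gamma$-slow* if, when $X_0$ and $Y_0$ are independent samples from $\pi$,
$$\Pr[X_n=Y_n\text{ for some }n\le e^{\gamma c}]\le e^{-\gamma c}.$$
Both copies are stationary in this definition, so a burn-in period cannot help a slow coupling.

## 3 Path Coupling for Nearly Diagonal Kernels

We recall the coefficient $\alpha$ of [14, Theorem 5]. For adjacent states $S+r$ and $S+r'$, let $p_3(v,u)$ be the absolute difference of their probabilities of accepting the swap $(v,u)$, where $v\in S$ and $u\notin S+r+r'$. From $\sum_{v,u}p_3(v,u)$ one subtracts $N-2$ terms, each the smaller of two acceptance probabilities. The maximum of this quantity over adjacent states is $\alpha$. If $\alpha<1$, then
$$\tau(\varepsilon)\le \frac{2c(N-c)\log(c/\varepsilon)}{1-\alpha}.$$

**Theorem 1.** *If $K$ has condition number at most $2.9$, then $\alpha\le-(N-2)/110$, and the swap chain has $\tau(\varepsilon)\le220\,c\log(c/\varepsilon)$.*

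The proof rests on a bound on total influence, which we use throughout. For $w\notin Z$, let $y$ be the vector supported on $Z+w$ such that $y_w=1$ and $b=Ky$ vanishes on $Z$. Then $b_w=x_w(Z)$, and block inversion gives
$$\mathcal I_Z(w,u)=\begin{cases}\log\big(1+x_u(Z)\,y_u^2/b_w\big),&u\in Z,\\[2pt] \log\big(1+b_u^2/(b_w\,x_u(Z+w))\big),&u\notin Z+w.\end{cases}\tag{3.1}$$

**Lemma 2.** *If the spectrum of $K$ lies in $[\lambda,\kappa\lambda]$, so does every $x_u(Z)$. Influences are nonnegative, and each of $\sum_{u\in Z}\mathcal I_Z(w,u)$ and $\sum_{u\notin Z+w}\mathcal I_Z(w,u)$ is at most $(\sqrt\kappa-1)^2$.*

*Proof.* Scale so that $\lambda=1$. Principal submatrices and Schur complements inherit the spectral bounds, which gives the first claim. Nonnegativity follows from (3.1).

If $M$ has spectrum in $[1,\kappa]$, then $(M-I)(\kappa I-M)\succeq0$. Hence
$$\sum_{u\ne w}\frac{M_{uw}^2}{M_{ww}}\le\frac{(\kappa-M_{ww})(M_{ww}-1)}{M_{ww}}\le(\sqrt\kappa-1)^2 .$$
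Take $M=\kappa K_{Z+w}^{-1}$ for the first sum, and the Schur complement of $K_Z$ in $K$ for the second. In both cases
$$\mathcal I_Z(w,u)=\log\frac{M_{uu}}{M_{uu}-M_{uw}^2/M_{ww}}\le \frac{M_{uw}^2}{M_{ww}},$$
because the denominator inside the logarithm is at least $1$. ∎

*Proof (Thm. 1).* Since $g$ is $\frac14$-Lipschitz,
$$4p_3(v,u)\le\mathcal I_{S-v}(r,u)+\mathcal I_{S-v}(r',u)+\mathcal I_S(r,v)+\mathcal I_S(r',v).$$
Lemma 2 gives $\sum p_3\le(N-2)(\sqrt\kappa-1)^2/2$. It also shows that every acceptance probability is at least $1/(1+\kappa)$. For $\kappa=2.9$ we have $(\sqrt\kappa-1)^2/2-1/(1+\kappa)<-1/110$. ∎

## 4 Slow Coupling of Fast Mixing Chains

**Theorem 3.** *Fix an integer $k\ge2$ and $s>0$. There are $C,\gamma>0$ such that for all large $c$ there is a kernel on $N=kc$ points, with constant diagonal, condition number at most $C$ and at most $C$ nonzero entries per row, on which the swap chain and the down-up walk both satisfy:*

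*(a) $\tau(1/4)\le Cc\log c$;*

*(b) every coupling with lookahead $T\le sc$ is $\gamma$-slow.*

*For $k=2$ and sufficiently small $s$, the condition number can be taken below $176$. For every $k$ and $s$, statements (a) and (b) also hold for a Gaussian kernel $\exp(-\|p_u-p_v\|^2/2)$ on suitable points $p_1,\dots,p_N\in\mathbb R^N$.*

**Corollary 4.** *For these chains, consider any metric with nonzero values in $[1,\Delta]$, and let $T\le sc$. Suppose that from every pair of states, some coupling of $T$ steps contracts the expected distance by a factor $a<1$. Then $\log(2\Delta)/(1-a)\ge\lfloor e^{\gamma c}\rfloor$.*

*Proof.* Iterate the coupling $n=\lfloor e^{\gamma c}\rfloor$ times. Then $\frac12\le\Pr[X_n\ne Y_n]\le\Delta e^{-(1-a)n}$. ∎

The path coupling lemma bounds the mixing time by $\log(\Delta/\varepsilon)/(1-a)$. Every bound it can give for these chains is therefore exponential.

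### 4.1 The Kernel

Besides $k$ and $s$, fix $\theta\in(0,1)$ and an integer $J\ge1$, both chosen in Section 4.4. Then take a large integer $q$ and put
$$L=\lceil\log q\rceil,\qquad \eta=q^{-1/4},\qquad\delta=e^{-(\log q)^3},\qquad B=(kq)^{4L+1}.$$
Finally, let $c$ be large in terms of $q$.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ do not depend on $q$ or $c$. Those in $\Omega_q(\cdot)$ may depend on $q$. We write $o(1)$ for a quantity that, for all large $c$ and uniformly in the sets involved, is bounded by a function of $q$ tending to zero. For example, $\eta L$, $\theta^L$ and $B\sqrt\delta$ are $o(1)$.

We use a bipartite graph between the $N=kc$ *points*, each of degree $q$, and $c$ *features*, each of degree $kq$. Its girth exceeds a constant $g_0(q)>8L+2$. The *ball* of a vertex consists of the vertices within distance $4L$. It is a tree with at most $B$ vertices. Deleting a point $w$ from its own ball leaves $q$ subtrees, the *branches* at $w$.

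**Lemma 5.** *The graph can be chosen so that, for every set $S$ of at most $\sqrt\delta\,c$ points, at most $4|S|$ of the branches at points of $S$ contain a point of $S$.*

By Marcus, Spielman and Srivastava [16, Theorem 5.3], the edges can be signed so that the signed $c\times N$ incidence matrix has norm at most $\sqrt{q-1}+\sqrt{kq-1}$. Let $V$ be this matrix divided by $\sqrt q$, and set
$$K=\rho I+V^\top V,\qquad \rho=\frac{(1-\theta)^2}{\theta},\qquad x_*=\frac{1-\theta}{\theta}=\rho+1-\theta .$$
The diagonal of $K$ is $1+\rho$, each row has at most $kq^2$ nonzero entries, and the spectrum lies in $[\rho,\rho+(1+\sqrt k)^2]$. By Lemma 2, every $x_u(Z)$ is $\Theta(1)$ and every total influence is $O(1)$.

A feature is *unbalanced* for $X$ if its number of neighbors in $X$ differs from $q$ by more than $\eta q$. A $c$-set $X$ is *balanced* if at most $\delta^2c$ features are unbalanced for it.

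**Lemma 6.** *If $g_0(q)$ is large enough, then with probability $1-e^{-\Omega_q(c)}$ two independent samples $X,Y\sim\pi$ are balanced and satisfy $|X\oplus Y|\ge c/2$.*

Both lemmas are proved in Appendix A.

### 4.2 The Influence of One Point

Let $w\notin Z$, and root the ball of $w$ at $w$. A branch is *$Z$-regular* if each of its features has between $(1-2\eta)q$ and $(1+2\eta)q$ children in $Z$.

Let $\mathcal B$ be a family of $Z$-regular branches at $w$. For $1\le i\le L$, let $\mathcal V_i$ consist of the points $u$ in these branches at distance $2i$ from $w$ such that all points strictly between $w$ and $u$ lie in $Z$. Put $\mathcal V=\bigcup_i\mathcal V_i$. Define $\tilde{\mathcal I}(u)=(\theta/q)^{2i}$ on $\mathcal V_i$, and $\tilde{\mathcal I}(u)=0$ outside $\mathcal V$.

**Lemma 7.** *If $|\mathcal B|\ge(1-\eta)q$, then*

*(a) $|\mathcal V_i\cap Z|=(1+o(1))q^{2i}$ and $|\mathcal V_i\setminus Z|=(k-1+o(1))q^{2i}$;*

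*(b) $x_u(Z)=x_*+o(1)$ for all $u\in\mathcal V+w$;*

*(c) $\sum_{u\ne w}|\mathcal I_Z(w,u)-\tilde{\mathcal I}(u)|=o(1)$.*

*Proof.* Part (a) follows by counting level by level, since $(1+O(\eta))^L=1+o(1)$.

We next approximate the vectors $y$ and $b$ of (3.1). Changing signs of rows and columns of $V$ changes no principal minor of $K$. As the ball is a tree, we may therefore assume that all its edges are positive.

Call $w$ *open of level* $0$, and call the points of $\mathcal V_i\cap Z$ *open of level* $i$. Define three vectors, with all unspecified entries zero:

- $\tilde y_u=(-\theta/q)^i$ if $u$ is open of level $i$;
- $h_f=q^{-1/2}(1-\theta)(-\theta/q)^i$ if $f$ is a feature in $\mathcal B$ whose parent is open of level $i<L$;
- $\tilde b_w=x_*$, and $\tilde b_u=-x_*(-\theta/q)^i$ for $u\in\mathcal V_i\setminus Z$.

If $h_f\neq0$ and $f$ has $d_f$ children in $Z$, then
$$(V\tilde y)_f=q^{-1/2}(-\theta/q)^i(1-\theta d_f/q).$$
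There are $O(q^{2i+1})$ such features for each $i$, so together they contribute $O(\eta^2)$ to $\|V\tilde y-h\|^2$. The neighbors of $w$ outside $\mathcal B$ contribute at most $\eta$, and the children of open points of level $L$ contribute $O(\theta^{2L})$. No other feature touches an open point. Thus $\|V\tilde y-h\|=o(1)$.

Now consider $\rho\tilde y+V^\top h-\tilde b$. At $w$ it is $O(\eta)$. At an open point of level $1\le i<L$ it equals
$$(-\theta/q)^i\Big[\rho-x_*+(1-\theta)\frac{q-1}q\Big]=O(1/q)\,(\theta/q)^i .$$
At an open point of level $L$ it is $O((\theta/q)^L)$, and at all other points it is zero. By (a), its norm is $o(1)$. Since $\|V\|=O(1)$, we get $\|K\tilde y-\tilde b\|=o(1)$.

The vector $y-\tilde y$ is supported on $Z$, where $b$ and $\tilde b$ both vanish. As $K_Z\succeq\rho I$, it follows that
$$\|y-\tilde y\|=o(1),\qquad\text{and hence}\qquad\|b-\tilde b\|=o(1).\tag{4.1}$$
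In particular $x_w(Z)=b_w=x_*+o(1)$. This argument used regularity only at depths less than $2L$. It therefore applies to any root $u\in\mathcal V$, with the set $Z\setminus\{u\}$ and the $q-1$ branches leading away from $w$. This proves (b).

For (c), Cauchy–Schwarz and (4.1) give
$$\sum_u|y_u^2-\tilde y_u^2|+\sum_u|b_u^2-\tilde b_u^2|=o(1).$$
By (3.1), the total influence outside $\mathcal V$ is $o(1)$. On $\mathcal V$, the entries $y_u$ and $b_u$ are uniformly $o(1)$. So (3.1) and (b) show that $\mathcal I_Z(w,u)$ equals $(1+o(1))y_u^2$ for $u\in Z$, and $(1+o(1))b_u^2/x_*^2$ for $u\notin Z$. In these two cases $\tilde{\mathcal I}(u)$ equals $\tilde y_u^2$ and $\tilde b_u^2/x_*^2$, respectively. Since $\sum_u\tilde{\mathcal I}(u)=O(1)$, part (c) follows. ∎

### 4.3 Propagation of Disagreements

We first simplify the transition probabilities. For $|Z|\in\{c-1,c\}$, $v\in Z$ and $u\notin Z$, put
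$$\mu_Z(v,u)=\frac{g(\ell_u(Z)-\ell_v(Z))}{2c(N-c)}\quad\text{(swap)},\qquad \mu_Z(v,u)=\frac{x_u(Z)}{c\sum_{u'\notin Z}x_{u'}(Z)}\quad\text{(down-up)}.$$
Set $\mu_Z=0$ on all other pairs. The time scale is $\omega=4c$ for the swap chain and $\omega=c$ for the down-up walk.

For both chains, when $|X|=c$, $|Z|=c-1$ and $w\notin Z$,
$$\sum_{v\in X,\,u\notin X}|P(X,X-v+u)-\mu_X(v,u)|=O(1/c),\tag{4.2}$$
$$\|\mu_{Z+w}-\mu_Z\|_1=O(1/c).\tag{4.3}$$
For (4.2), the true probabilities use $\ell_u(X-v)$ in place of $\ell_u(X)$. By Lemma 2, these differences sum to $O(1)$ for each $v$. The down-up normalizing sum, which is $\Theta(c)$, changes by $O(1)$. The same reasoning gives (4.3), where in addition $O(c)$ pairs of weight $O(c^{-2})$ appear or disappear.

**Lemma 8.** *Let $n\le8sc$. From any two states, the chains can be coupled step by step so that $\mathbb E|X_n\oplus Y_n|^2=O(|X_0\oplus Y_0|^2)$. Moreover, from any start and for any $\phi\in[-1,1]^N$,*
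$$\Pr\big[|\phi(X_n)-\mathbb E\phi(X_n)|\ge a\big]\le2e^{-\Omega(a^2/c)}.\tag{4.4}$$

*Proof.* Join states $X$ and $Y$ by alternately deleting and adding points. By (4.2) and (4.3), the laws of their next moves (a pair $(v,u)$, or holding) differ by $O(|X\oplus Y|/c)$ in total variation. Couple the moves maximally. Equal moves leave $X\oplus Y$ unchanged, and unequal moves enlarge it by at most $4$. So each step multiplies the second moment by at most $1+O(1/c)$.

It follows that $X\mapsto\mathbb E[\phi(X_n)\mid X_i=X]$ is $O(1)$-Lipschitz for every $i\le n$. The Doob martingale of $\phi(X_n)$ thus has increments $O(1)$, and Azuma's inequality gives (4.4). ∎

We use this particular coupling only to compute differences of expectations, which are the same under all couplings.

Next we define test functions. Fix $c$-sets $X_0,Y_0$, and let $R=X_0\oplus Y_0$ and $D=|R|$. Let $\sigma=\mathbf 1_{X_0}-\mathbf 1_{Y_0}$. If a point $u$ has distance exactly $2j$ from $R$, put $\phi_j(u)=\sigma(r)$, where $r$ is the nearest point of $R$ of least index. Otherwise put $\phi_j(u)=0$. The $\phi_j$ have disjoint supports, and $\phi_0=\sigma$. Define
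$$\Psi_j(Z)=\sum_{v,u}\mu_Z(v,u)\,(\phi_j(u)-\phi_j(v)).$$
By (4.2), the expected change of $\phi_j$ in one step from $X$ is $\Psi_j(X)+O(1/c)$.

Finally, let $a_0=k/(k-1)$ and $a_i=\theta^{2i}$ for $i\ge1$, so that
$$a(z)=\sum_{i\ge0}a_iz^i=\frac1{k-1}+\frac1{1-\theta^2z}.$$

**Lemma 9.** *Suppose $D\ge\delta^{3/2}c$. Let $X,Y$ be balanced, and put $W=X\oplus Y$ and $\Delta_j=\phi_j(X)-\phi_j(Y)$. Then*
$$\omega\,[\Psi_j(X)-\Psi_j(Y)]=-\sum_{i=0}^ja_i\Delta_{j-i}+o\big(D+|W|^2/D\big)\tag{4.5}$$
*for $j=0$. If also $D\le\delta c$, then (4.5) holds for all $j\le J$.*

*Proof.* At most $B\delta^2c=o(D)$ points have a feature in their ball that is unbalanced for $X$. By Lemma 7(b), every other point $w$ has $x_w(X)=x_*+o(1)$.

**The case $j=0$.** For such a point $w$, the moves involving $w$ have total $\mu_X$-weight $(1+o(1))/\omega$ if $w\in X$, and $(1+o(1))/((k-1)\omega)$ if $w\notin X$. For any point, this weight is $O(1/c)$. Since $\sigma([N])=0$,
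$$\omega\Psi_0(X)=-\sigma(X)+\frac{\sigma([N]\setminus X)}{k-1}+o(D)=-a_0\sigma(X)+o(D).$$
The same holds for $Y$, which proves this case.

**Reduction to one disagreement.** Now let $D\le\delta c$. Pass from $Y$ to $X$ by alternately deleting and adding the points of $W$. This gives
$$\Psi_j(X)-\Psi_j(Y)=\sum_{w\in W}(\mathbf 1_X-\mathbf 1_Y)(w)\,[\Psi_j(Z_w+w)-\Psi_j(Z_w)],$$
where $Z_w$ has size $c-1$, omits $w$, and agrees with $X$ outside $W$. Each bracket is $O(1/c)$ by (4.3).

If $|W|>\sqrt\delta\,c/2$, the main terms on both sides of (4.5) are $O(|W|)=o(|W|^2/D)$, and we are done. Otherwise Lemma 5 applies to $S=R\cup W$. Call $w\in W$ *good* if its ball has no feature that is unbalanced for $X$, and at most $\eta q$ of its branches meet $S$. The number of points of $W$ that are not good is at most
$$o(D)+\frac{4|S|}{\eta q}=o(D+|W|).$$
Since $|W|\le D+|W|^2/D$, it suffices to prove, for good $w$ and $Z=Z_w$, that
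$$\omega\,[\Psi_j(Z+w)-\Psi_j(Z)]=-a_0\phi_j(w)-H+o(1),\qquad H=\sum_{i=1}^j\theta^{2i}\phi_{j-i}(w).\tag{4.6}$$

**The neighborhood of a good point.** The branches at $w$ that avoid $S$ are $Z$-regular. Take them as $\mathcal B$ in Lemma 7, and let $u\in\mathcal V_i$. A path of length at most $2J\le2L$ from $u$ to $R$ stays in the ball of $w$. It must leave the branch of $u$, so it passes through $w$. Hence $\phi_j(u)=\phi_{j-i}(w)$, read as zero when $i>j$. Lemma 7(a) now gives
$$\sum_{u\in Z}\tilde{\mathcal I}(u)\phi_j(u)=H+o(1),\qquad\sum_{u\notin Z}\tilde{\mathcal I}(u)\phi_j(u)=(k-1)H+o(1).\tag{4.7}$$

Call a point *ordinary* if its ball contains no point of $S$ and no feature that is unbalanced for $X$. All but $B(\sqrt\delta+\delta^2)c=o(c)$ points are ordinary. An ordinary point $u$ has $\phi_j(u)=0$, and both $x_u(Z)$ and $x_u(Z+w)$ equal $x_*+o(1)$.

**The swap chain.** Consider the change in $2c(N-c)\Psi_j$ when $w$ is added. The pairs $(w,u)$ appear and the pairs $(v,w)$ disappear. All but $o(c)$ of these $N-1$ pairs involve an ordinary point, so they contribute $-N\phi_j(w)/2+o(c)$.

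In every other pair, the argument of $g$ changes by $\mathcal I_Z(w,v)-\mathcal I_Z(w,u)$. Replacing $\mathcal I$ by $\tilde{\mathcal I}$ costs $o(c)$, by Lemma 7(c). Since $\sum_u\tilde{\mathcal I}(u)=O(1)$, it costs a further $o(c)$ to keep only the pairs with one point in $\mathcal V$ and the other ordinary. For these pairs the argument of $g$ is $o(1)$, by Lemma 7(b). Using $g'(0)=1/4$ and (4.7), the total change is
$$-\frac N2\phi_j(w)-\frac c4(k-1)H-\frac{N-c}4H+o(c).$$
Multiplying by $\omega/(2c(N-c))=2/((k-1)c)$ gives (4.6).

**The down-up walk.** Here $c\Psi_j(Z)=|Z|\,\Sigma_\phi/\Sigma_1-\phi_j(Z)$, where
$$\Sigma_\phi=\sum_{u\notin Z}x_u(Z)\phi_j(u)=o(c),\qquad \Sigma_1=\sum_{u\notin Z}x_u(Z)=(k-1+o(1))\,c\,x_* .$$
Adding $w$ changes $|Z|$ and $\Sigma_1$ by $O(1)$, which has effect $o(1)$. It increases $\phi_j(Z)$ by $\phi_j(w)$. By Lemma 7 and (4.7), it changes $\Sigma_\phi$ by $-x_*[\phi_j(w)+(k-1)H]+o(1)$. Again (4.6) follows. ∎

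### 4.4 Keeping the Copies Apart

The next lemma turns a gap between expectations into a statement about all couplings. For a transition matrix $Q$, write $Q\phi(X)$ for the mean of $\phi(X')$ when $X'\sim Q(X,\cdot)$.

**Lemma 10.** *Let $Q$ preserve $\pi$, and suppose one step of $Q$ satisfies the concentration bound (4.4). Let $\pi(\mathcal T)\ge1-e^{-\Omega_q(c)}$, and let $\varepsilon>0$ be a constant. Suppose that for all $X,Y\in\mathcal T$ with $|X\oplus Y|\ge\delta^{3/2}c$, some $\phi\in[-1,1]^N$ satisfies*
$$Q\phi(X)-Q\phi(Y)\ge(1+\varepsilon)\delta^{3/2}c .$$
*Then every Markovian coupling of $Q$ is $\gamma$-slow, for some $\gamma=\Omega_q(1)$.*

*Proof.* Let $(X',Y')$ follow such a pair, and apply (4.4) to each copy separately with $a=\varepsilon\delta^{3/2}c/2$. Whatever the joint law, with probability $1-e^{-\Omega_q(c)}$,
$$|X'\oplus Y'|\ge\phi(X')-\phi(Y')\ge\delta^{3/2}c .$$
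Both copies have law $\pi$ at all times, and Lemma 6 says that they start far apart. By a union bound, their distance drops below $\delta^{3/2}c$ within $n$ steps with probability at most $(n+1)e^{-\Omega_q(c)}$. ∎

*Proof (Thm. 3).* **Mixing.** The down-up walk of a $c$-DPP contracts relative entropy to $\pi$ by the factor $1-1/c$ [5]. For our kernel, both chains move to each adjacent state with probability $\Theta(c^{-2})$, and the swap chain holds with probability at least $1/2$. So
$$P_{\rm swap}=\zeta P_{\text{down-up}}+(1-\zeta)P',$$
where $\zeta=\Omega(1)$ and $P'$ is a stochastic matrix preserving $\pi$. By convexity, the swap chain contracts relative entropy by $1-\zeta/c$. Adjacent states have probabilities within a factor $O(1)$, so $\log(1/\min\pi)=O(c)$. Pinsker's inequality gives (a).

**Choice of $\theta$ and $J$.** Write
$$e^{-ta(z)}=\sum_{j\ge0}f_j(t)z^j .$$
Take $\theta=1$ for a moment, and let $t>0$. On the unit circle minus the point $1$ we have $\operatorname{Re}\,1/(1-z)=1/2$, so the function has constant nonzero modulus there. Yet it tends to zero as $z\uparrow1$ along the real axis. It has no continuous extension to the closed disc, and hence $\sum_j|f_j(t)|=\infty$. (Up to a constant factor, this is the classical singular inner function.)

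The partial sums increase with $J$ and are continuous in $(t,\theta)$. By compactness, we can choose $J$ and then $\theta<1$ so that, for some $\varepsilon>0$,
$$\sum_{j\le J}|f_j(t)|\ge1+2\varepsilon\qquad\text{for all }t\in[s,2s].\tag{4.8}$$

**The expected difference.** Take a coupling with lookahead $T\le sc$. We may assume that the copies stay together once they meet. Choose a multiple $T'$ of $T$ with $t=T'/\omega\in[s,2s]$. Observed every $T'$ steps, the coupling is a Markovian coupling of $Q=P^{T'}$. It remains to check the hypotheses of Lemma 10.

Concentration is Lemma 8. Let $\mathcal T$ be the set of states from which the chain is balanced at all times $0,\dots,T'$ with probability at least $1-1/c$. Stationarity, Lemma 6 and Markov's inequality give $\pi(\mathcal T)\ge1-e^{-\Omega_q(c)}$.

Fix $X_0,Y_0\in\mathcal T$ with $D\ge\delta^{3/2}c$, and run the coupling of Lemma 8. Put
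$$d_j(n)=\mathbb E[\phi_j(X_n)-\phi_j(Y_n)],\qquad 0\le j\le J,$$
so that $d(0)=De_0$, where $e_0=(1,0,\dots,0)$. We take expectations in (4.5). By Lemma 8, the error has mean $o(D)$. With probability at most $2/c$ one copy is not balanced, and this event contributes $O(1)=o(D)$.

If $D\le\delta c$, we obtain
$$d(n+1)=(I-A/\omega)\,d(n)+o(D/c),$$
where $A$ is the lower triangular matrix with entries $A_{ji}=a_{j-i}$. Iterating gives $d(T')=De^{-tA}e_0+o(D)$. The matrix $A$ represents multiplication by $a(z)$ modulo $z^{J+1}$, so
$$d_j(T')=(f_j(t)+o(1))D .$$
Let $\phi=\sum_{j\le J}\operatorname{sign}(f_j(t))\,\phi_j$. Its entries lie in $[-1,1]$. By (4.8), $Q\phi(X_0)-Q\phi(Y_0)\ge(1+\varepsilon)D$ for large $q$.

If $D>\delta c$, the equation for $j=0$ alone gives $d_0(T')=(e^{-ta_0}+o(1))D$. For large $q$ this exceeds $(1+\varepsilon)\delta^{3/2}c$, so we take $\phi=\phi_0$. Lemma 10 now proves (b).

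**The constant $176$.** Take $k=2$ and $\theta=5/6$. Then $\rho=1/30$, and the condition number is at most $1+30(1+\sqrt2)^2<176$. Here $\sum_{i\ge1}a_i=25/11>2=a_0$, so we can choose $J$ with $\sum_{i=1}^Ja_i>a_0$. As $t\to0$,
$$\sum_{j\le J}|f_j(t)|=1+t\Big(\sum_{i=1}^Ja_i-a_0\Big)+O(t^2).$$
Thus (4.8) holds for small $s$.

The Gaussian kernel is treated in Appendix B. ∎

**Remarks.** The order of the exponent is optimal for $N=kc$. After $\tau(1/4)$ steps, two independent copies coincide with probability at least $1/(4\binom Nc)$, so they meet within $e^{O(c)}$ steps.

The long lookahead does not come from a chain that rarely moves. At balanced states, the swap chain accepts a fraction $1/2+o(1)$ of its proposals. The down-up walk has relaxation time at most $c$ on every kernel, so $sc$ steps span at least $s$ relaxation times.

## 5 A Sharp Threshold for Block Sampling

Theorem 3 leaves open the option of coupling a different chain, such as one that updates larger blocks. We determine how large the blocks must be.

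**Theorem 11.** *Fix $\beta\in(0,1)$, and consider the $m$-block sampler with $m=\lceil\beta c\rceil$.*

*(a) For every kernel and all states $X,Y$, one step can be coupled so that $|X'\oplus Y'|\le2|X\oplus Y|$ always, and*
$$\mathbb E|X'\oplus Y'|\le2(1-\beta)\,|X\oplus Y| .$$
*Thus for $\beta>1/2$ the copies meet in $O(\log c)$ expected steps.*

*(b) If $\beta<1/2$, there are $k,C,\gamma>0$ such that for all large $c$, some kernel on $kc$ points with condition number at most $C$ makes every Markovian coupling $\gamma$-slow.*

We use two results of Pemantle and Peres [17] on strongly Rayleigh laws on sets of a fixed size $n$. This class contains $c$-DPPs, their conditionings, and uniform laws on $n$-subsets (see [1]).

- *Stochastic covering.* The law can be coupled with its conditioning on containing a given point so that the two samples differ by at most one swap.
- *Concentration.* A function that is $1$-Lipschitz in Hamming distance deviates from its mean by $a$ or more with probability at most $2e^{-a^2/(8n)}$.

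Part (a) is a routine consequence of stochastic covering. The new statement is (b).

*Proof (Thm. 11).* For (a), first let $X=S+r$ and $Y=S+r'$. Delete the same points from both, identifying $r$ with $r'$. With probability $m/c$ the kept sets are equal, and we resample identically. Otherwise they are $U+r$ and $U+r'$ for some $U$. Both conditional laws can be coupled within one swap of $\pi(\cdot\mid U)$, and hence within two swaps of each other. Composing these couplings along a shortest path proves (a) for all $X,Y$.

For (b), let $t=\beta/(1-\beta)<1$, and choose $k$ so large that $ta_0<1$. With $p=1+t/(k-1)$, define
$$F(z)=\frac1{1+ta(z)}=\frac{1-\theta^2z}{p+t-p\theta^2z}=\sum_{j\ge0}F_jz^j .$$
All $F_j$ with $j\ge1$ are negative, so $\sum_j|F_j|=2F(0)-F(1)$. As $\theta\to1$, this tends to $2/(1+ta_0)>1$. Choose $\theta$, $J$ and $\varepsilon>0$ with $\sum_{j\le J}|F_j|\ge1+2\varepsilon$, and take the kernel of Section 4.1. We check the hypotheses of Lemma 10.

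Let $X'$ be the state after one step from $X_0$, and let $U$ be the kept set. For $\phi\in[-1,1]^N$, the coupling above shows that $U\mapsto\mathbb E[\phi(X')\mid U]$ is $2$-Lipschitz. Concentration for the law of $U$ and for $\pi(\cdot\mid U)$ gives (4.4).

Let $\mathcal T$ be the set of states from which the next state is balanced with probability at least $1-1/c$. As before, $\pi(\mathcal T)\ge1-e^{-\Omega_q(c)}$. Fix $X_0,Y_0\in\mathcal T$ with $D\ge\delta^{3/2}c$, and define $\phi_j$ and $\Psi_j$ as for the down-up walk.

Given $U$, the law of $X'$ is preserved by deleting a uniform $v\in X'\setminus U$ and inserting $u\notin X'-v$ with probability proportional to $x_u(X'-v)$. So $\phi_j$ has the same mean at the deleted point and at the inserted point. By Lemma 2, its mean at the inserted point, given $X'$ and $v$, is
$$\frac{\sum_{u\notin X'}x_u(X')\phi_j(u)}{\sum_{u\notin X'}x_u(X')}+O(1/c)=\Psi_j(X')+\frac{\phi_j(X')}c+O(1/c).$$
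Therefore
$$\frac{\mathbb E\phi_j(X')-\mathbb E\phi_j(U)}m=\mathbb E\Psi_j(X')+\frac{\mathbb E\phi_j(X')}c+O(1/c).$$
Since $\mathbb E\phi_j(U)=(1-m/c)\phi_j(X_0)$, this rearranges to
$$\mathbb E\phi_j(X')=\phi_j(X_0)+tc\,\mathbb E\Psi_j(X')+O(1).$$

Subtract the same identity for $Y'$, and put $d_j=\mathbb E[\phi_j(X')-\phi_j(Y')]$. We apply Lemma 9 under the coupling of (a), for which $|W|\le2D$.

If $D\le\delta c$, we get $d=De_0-tAd+o(D)$, that is, $d_j=(F_j+o(1))D$. The function $\phi=\sum_{j\le J}\operatorname{sign}(F_j)\phi_j$ then separates the means by at least $(1+\varepsilon)D$.

If $D>\delta c$, we get $d_0=(F_0+o(1))D\ge(1+\varepsilon)\delta^{3/2}c$, and we take $\phi=\phi_0$. Lemma 10 completes the proof. ∎

**Remarks.** As $k\to\infty$ and $\theta\to1$, the sum $\sum_j|F_j|$ tends to $2/(1+t)=2(1-\beta)$. So our kernels asymptotically attain the factor in (a). Each disagreement that is kept displaces about one other landmark, and these displacements almost never cancel.

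## 6 Conclusion

The path coupling analysis of [14] covers all kernels of condition number at most $2.9$, and no Markovian coupling covers all kernels of condition number at most $176$. No linear lookahead gives a coupling proof for all kernels. Larger blocks do give one, with threshold at half of the landmarks. These are worst-case statements about coupling: the single-swap samplers mix in $O(c\log c)$ steps on all our examples.

Three questions remain open: the critical condition number between $2.9$ and $176$, the behavior at $\beta=1/2$, and whether the down-up walk can require lookahead of order $c\log c$.

## A The Graph and its Typical States

*Proof (Lemma 5).* Use the bipartite configuration model, and let $c\to\infty$ with $q$ fixed. By the usual method of moments (see [18]), the numbers of cycles of lengths $2,4,\dots$ up to $g_0$ converge to independent Poisson variables. So the graph is simple with girth above $g_0$ with probability bounded away from zero.

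Let $\epsilon=1/(16L)$ and $n\le c$. The probability that some $n$ vertices span at least $n'=\lceil(1+\epsilon)n\rceil$ edges is at most
$$\binom{(k+1)c}{n}\binom{(kqn)^2}{n'}(kqc-n')^{-n'}\le\big[(kq)^{O(1)}(n/c)^{\epsilon}\big]^n .$$
For $n\le16L\sqrt\delta\,c$ and large $q$, the bracket is at most $1/2$. For fixed $n$, it tends to zero as $c\to\infty$. The sum over this range of $n$ therefore tends to zero. Fix a graph of girth above $g_0$ with no such vertex set.

Suppose that $0<|S|\le\sqrt\delta\,c$ and that $4|S|$ branches at points of $S$ meet $S$. In each of them, take a path from the root to a point of $S$. The union of these paths with $S$ has $n\le16L|S|$ vertices. Its vertices outside $S$ have degree at least $2$, and those in $S$ have total degree at least $4|S|$. So it has at least $n+|S|\ge(1+\epsilon)n$ edges, a contradiction. ∎

*Proof (Lemma 6).* Choose $z>0$ so that $M=zK(I+zK)^{-1}$ has trace $c$. Then $z\le1/((k-1)\rho)$. Let $Z$ have law proportional to $z^{|Z|}\det K_Z$ on all subsets of $[N]$. For any set $E$, the count $|Z\cap E|$ is distributed as a sum of $|E|$ independent Bernoulli variables, with total mean $\sum_{u\in E}M_{uu}$ [11]. An integer mean of such a sum is a mode [6], so $\Pr[|Z|=c]\ge1/(N+1)$. Conditioned on this event, $Z$ has law $\pi$. It therefore suffices to prove exponential bounds for $Z$.

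The matrix $M$ is within $\eta/(8k)$ in norm of a polynomial in $K$ whose degree is bounded in terms of $q$. If the girth is large enough, this polynomial has constant diagonal. Indeed, the closed walks that contribute lie in a biregular tree and use each edge an even number of times. Thus $|M_{uu}-1/k|\le\eta/(4k)$ for all $u$.

Suppose more than $\delta^2c$ features are unbalanced for $Z$. At least half of them deviate in the same direction. Among these we can greedily choose $n=\lceil\delta^2c/(2kq^2)\rceil$ with disjoint neighborhoods. The union $E$ of these neighborhoods has $kqn$ points, and $|Z\cap E|$ differs from its mean by at least $\eta qn/2$. By Hoeffding's inequality [10] and a union bound over the $n$ features, this has probability at most
$$2\Big(\frac{2ekq^2}{\delta^2}\Big)^n e^{-\sqrt q\,n/(2k)}\le2e^{-n}$$
for large $q$.

Finally, for any fixed $c$-set $X$, the count $|Z\cap X|$ has mean at most $(1/2+o(1))c$. It exceeds $3c/4$ with probability $e^{-\Omega(c)}$, which gives the bound on $|X\oplus Y|$. ∎

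## B Gaussian Kernels

Let $K$ be the kernel of Section 4.1, and take $\xi\in(0,1)$ sufficiently small. The matrix with entries $\log(1+\xi K_{uv})$ equals $\xi K+O(\xi^2)$, so it is positive definite. It is therefore the Gram matrix of points $p_u\in\mathbb R^N$, and
$$K'_{uv}:=e^{-\|p_u-p_v\|^2/2}=\frac{1+\xi K_{uv}}{1+\xi(1+\rho)} .$$
On $c$-sets, the matrix determinant lemma gives
$$\det K'_X\propto G(X)\det K_X,\qquad G(X)=\xi+\mathbf 1^\top K_X^{-1}\mathbf 1=\Theta(c).$$
So the two $c$-DPPs agree up to factors $\Theta(1)$. Lemma 6 and the proof of Theorem 3(a) therefore carry over to $K'$.

For $v\in X$, $Z=X-v$ and $u\notin X$, block inversion gives
$$G(X)-G(Z)=x_v(X)\,(K_X^{-1}\mathbf 1)_v^2,\qquad G(Z+u)-G(Z)=\frac{(1-K_{u,Z}K_Z^{-1}\mathbf 1)^2}{x_u(Z)} .$$
By the spectral bounds on $K$, the first expression sums to $O(c)$ over $v$, and the second sums to $O(c)$ over $u$ for each $v$. Hence
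$$\sum_{v\in X,\,u\notin X}|\log G(X-v+u)-\log G(X)|=O(c).$$

For both chains, the transition probabilities from $X$ are functions of the log-ratios of the determinants at $X-v+u$ and at $X$. These log-ratios stay in a bounded interval, on which the dependence is $O(c^{-2})$-Lipschitz in the $\ell_1$ norm. So (4.2) holds for the chains of $K'$, with the same $\mu$ as for $K$.

The proof of Theorem 3(b) used the transition probabilities only through (4.2), and the stationary law only through Lemma 6. It therefore applies to $K'$ as well. ∎
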